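# The Optimal Worst-Case Rate of a Splitting Proximal Algorithm for Karcher Means of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** When the splitting proximal algorithm is applied to a Karcher mean, every step follows a geodesic towards a data point, whichever increasing kernel is used. We determine how accurate such constructions can be for $N$ positive definite $m\times m$ matrices lying within Thompson distance $R\ge1$ of their mean. Our first theorem shows that after $q$ cycles the inductive mean, a splitting proximal algorithm with quadratic kernel, has Thompson error at most $CmR/q$, where $C$ is an absolute constant. The second shows that for $N\ge6$, $m\ge30$ and each $k$, there are data (with large $R$) for which every matrix obtained by $k$ rounds of drawing geodesics has error at least $cR\min\{k^{-1/2},m/k\}$ in the normalized trace metric. For fixed $N\ge6$ and all $m\ge30$, this is therefore the optimal worst-case order in that metric, and the inductive mean attains it.

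**MSC:** 90C25; 47A64; 53C23

**Keywords:** Splitting Proximal Algorithms, Karcher Mean, Positive Definite Matrices, Lower Bounds

## 1. Introduction

Splitting proximal algorithms minimize a sum of convex functions by treating one summand at a time. In 2014, Bačák [1] used them to compute means in CAT(0) spaces, and Ohta and Pálfia [2] extended them to other curvature bounds. Kimura and Kohsaka [3] and Kajimura and Kimura [4] later replaced the quadratic kernel by $\tan t\sin t$ and $\tanh t\sinh t$. Termkaew, Kumam and Chaipunya [5] proved convergence theorems for the splitting algorithm with these curvature-adapted kernels and applied it to Karcher means.

For the Karcher mean of $A_1,\dots,A_N$, each step moves along the geodesic from the current point to some $A_i$, as observed in [5, Section 5]. The kernel only decides where to stop. With the quadratic kernel and the step-size $1/(k-1)$ at step $k$, one obtains the *inductive means*
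$$X_1=A_1,\qquad X_k=\left(1-\tfrac1k\right)X_{k-1}\oplus\tfrac1kA_k, \tag{1.1}$$
where the indices of the data are read modulo $N$. Here the step-size is renewed after each summand, whereas in [5] it is renewed after each cycle.

Sturm [6] studied inductive means of randomly chosen data. In 2012, Holbrook [7] proved that (1.1) converges for positive definite matrices, at the rate $O(1/k)$ with a constant depending on the matrices (see also [8]). In 2014, Lim and Pálfia [9] obtained the rate $O(k^{-1/2})$ in every complete CAT(0) space, with a constant depending only on $N$ and the diameter of the data. The estimates of [2] and [5, Theorem 3.3] give the same order for suitable step-sizes. Convergence in the Thompson metric for operators was proved in [10]. Lower bounds such as those of [11] concern first-order oracles for general convex functions, which is a different model.

These results suggest the following question. *How much could be gained by the best possible kernel, step-sizes and order of summands, even if they were adapted to the data?*

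We answer it for positive definite matrices, uniformly in their conditioning. We allow more than a change of kernel: in each round, any two points already constructed may be joined, and all points of the geodesic become available. For fixed $N\ge6$ and all $m\ge30$, the best worst-case error after $k$ rounds, measured in the normalized trace metric and relative to a Thompson radius $R\ge1$, has order
$$\min\{k^{-1/2},\,m/k\}.$$
Since (1.1) attains this order, only a constant factor can be gained.

The upper bound $k^{-1/2}$ is the known one. The upper bound $m/k$, which holds for all $N$ and $m$, and the lower bound are new to our knowledge. The former comes from a maximum principle: the splitting error cannot sustain a large spectral gap. The latter uses thin branching sectors, which we realize by matrices with the help of the classical Coxeter plane [12, Section 3.17].

## 2. Preliminaries

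In this section we fix notation and prove four lemmas. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $[U,V]=UV-VU$. Eigenvalues are listed in decreasing order.

Let $\mathbb P_m$ be the set of real positive definite $m\times m$ matrices. The *normalized trace metric* and the *Thompson metric* are
$$d_2(A,B)=m^{-1/2}\|\log(A^{-1/2}BA^{-1/2})\|_2,\qquad d_\infty(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|.$$
We use the following standard facts [13, Chapters 4 and 6]. The space $(\mathbb P_m,d_2)$ is complete and CAT(0), with geodesics
$$A\#_sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}.$$
Congruences are isometries for both metrics. The mean $\#_s$ is monotone in both arguments and satisfies $(aA)\#_s(bB)=a^{1-s}b^s(A\#_sB)$. In particular, Thompson balls are convex.

The *Karcher mean* $\Lambda$ is the minimizer of $f=\frac1N\sum_i d_2(\cdot,A_i)^2$. It is the unique solution of $\sum_i\log(\Lambda^{-1/2}A_i\Lambda^{-1/2})=0$, and it satisfies the variance inequality [6]
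$$d_2(B,\Lambda)^2\le f(B)-f(\Lambda)\qquad(B\in\mathbb P_m). \tag{2.1}$$
Geodesics and Karcher means of block diagonal matrices are computed block by block.

**Definition 2.1.** Given data in a CAT(0) space, let $\mathcal K_0$ be the set of data points, and let $\mathcal K_{k+1}$ be the union of all geodesic segments with endpoints in $\mathcal K_k$. We put
$$e_N(m,k)=\sup\frac{d_2(\Lambda,\mathcal K_k)}R,$$
where the supremum is over all $R\ge1$ and all $A_1,\dots,A_N\in\mathbb P_m$ with $\max_i d_\infty(A_i,\Lambda)\le R$.

Let $\Phi_l(U,V)$ be the sum of the logarithms of the $l$ largest eigenvalues of $U^{-1}V$, and let $\Phi_l(V)=\Phi_l(I,V)$. The next lemma is a standard use of exterior powers, as in Ando and Hiai [14].

**Lemma 2.2.** *For $U,V,W\in\mathbb P_m$ and $s\in[0,1]$,*
$$\Phi_l(U,W)\le\Phi_l(U,V)+\Phi_l(V,W),\qquad \Phi_l(U\#_sW,V\#_sW)\le(1-s)\Phi_l(U,V).$$

*Proof.* The number $e^{\Phi_1(U,V)}$ is the least $a$ with $V\le aU$, so the case $l=1$ follows from monotonicity and homogeneity. For general $l$, apply this case to $l$-th exterior powers, which commute with $\#_s$. ∎

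**Lemma 2.3.** *For orthogonal projections $P,Q$ and a symmetric matrix $E$,*
$$|\operatorname{tr}(Q-P)E|\le\|Q-P\|_2\|[E,P]\|_2+\|Q-P\|_2^2\|E\|.$$

*Proof.* Split all matrices into blocks according to $P$. The block diagonal part of $Q-P$ is $(I-2P)(Q-P)^2$, whose trace norm is $\|Q-P\|_2^2$. The off-diagonal part of $E$ has Frobenius norm $\|[E,P]\|_2$. ∎

For a symmetric $L$ with eigenvalues $\lambda_a$, let $\mathcal D_L$ multiply the $(a,b)$ entry, in an eigenbasis of $L$, by $\frac{x/2}{\sinh(x/2)}$, where $x=\lambda_a-\lambda_b$. By the divided-difference formula for derivatives of matrix functions [15, Section V.3],
$$Y=e^L,\quad Y'=Y^{1/2}GY^{1/2}\quad\Longrightarrow\quad L'=\mathcal D_LG. \tag{2.2}$$
The Fourier transform of $\operatorname{sech}^2$ gives $\mathcal D_LG=\frac\pi2\int_{\mathbb R} e^{\mathrm i\xi L}Ge^{-\mathrm i\xi L}\operatorname{sech}^2(\pi\xi)\,d\xi$. Hence
$$\|\mathcal D_LG\|\le\|G\|,\qquad\|G-\mathcal D_LG\|\le C\|L\|\|G\|. \tag{2.3}$$

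The matrix $E$ in the following lemma measures the effect of curvature on a geodesic step. It vanishes when $L$ and $Z$ commute.

**Lemma 2.4.** *Let $R\ge1$, and let $L,Z$ be symmetric with $\|L\|,\|Z\|\le R$. Put*
$$G=\log(e^{-L/2}e^Ze^{-L/2}),\qquad E=Z-L-\mathcal D_LG.$$
*Then $\operatorname{tr}LE\ge0$. Suppose also that $\lambda_l(L)-\lambda_{l+1}(L)\ge\gamma>0$ and $\|L\|\le3\gamma$. Let $P$ be the spectral projection of $L$ for its $l$ largest eigenvalues. Then $\rho:=\operatorname{tr}PE\ge0$, and*
$$\|E\|\le CR\gamma,\qquad\|[E,P]\|_2\le C\sqrt{R\gamma\rho},\qquad\|[G,P]\|_2\le C(1+\gamma)\sqrt{R\rho/\gamma}.$$

*Proof.* For $\tau\in[0,1]$, put $G_\tau=\log(e^{-\tau L/2}e^Ze^{-\tau L/2})$. Then $\|G_\tau\|\le2R$, and the divided-difference formula gives
$$G_\tau'=-L-\mathcal N_\tau L.$$
Here $\mathcal N_\tau$ multiplies the $(a,b)$ entry, in an eigenbasis of $G_\tau$ with eigenvalues $g_a$, by $\chi(g_a-g_b)$, where $\chi(x)=\frac x2\coth\frac x2-1\ge0$. Therefore
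$$E=\int_0^1\mathcal N_\tau L\,d\tau+(G-\mathcal D_LG). \tag{2.4}$$
The last term has zero diagonal in an eigenbasis of $L$, so it contributes nothing to $\operatorname{tr}LE$ or to $\rho$. In particular, $\operatorname{tr}LE\ge0$.

Let $\sigma(x)=1/(1+e^{-x})$ and $F=F_{\tau,u}=\sigma(G_\tau-uI)$. Since $\int_{\mathbb R}(\sigma(x-u)-\sigma(y-u))^2du=2\chi(x-y)$, we have
$$\mathcal N_\tau V=\tfrac12\int_{\mathbb R}[F,[F,V]]\,du. \tag{2.5}$$
Put $\omega_\tau=\operatorname{tr}(P\,\mathcal N_\tau P)=\frac12\int\|[F,P]\|_2^2\,du$. In an eigenbasis of $L$, with $P=\operatorname{diag}(p_a)$,
$$\operatorname{tr}P[F,[F,L]]=\sum_{a,b}F_{ab}^2(p_a-p_b)(\lambda_a-\lambda_b)\ge\gamma\|[F,P]\|_2^2.$$
Thus $\rho\ge\gamma\int_0^1\omega_\tau\,d\tau\ge0$, and
$$\int_0^1\sqrt{R\omega_\tau}\,d\tau\le\sqrt{R\rho/\gamma}. \tag{2.6}$$
Because $x^2\le CR\chi(x)$ for $|x|\le4R$, we also have
$$\|[G_\tau,P]\|_2\le C\sqrt{R\omega_\tau}. \tag{2.7}$$

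For $|u|\ge2R$, one of $F$ and $I-F$ has norm at most $e^{2R-|u|}$. So (2.5) gives $\|\mathcal N_\tau L\|\le CR\gamma$. Together with (2.3) and (2.4), this proves the first estimate.

For the same $u$, the function $\sigma(\cdot-u)$ is $e^{2R-|u|}$-Lipschitz on $[-2R,2R]$, so $\|[F,P]\|_2\le e^{2R-|u|}\|[G_\tau,P]\|_2$. Using Cauchy–Schwarz on $|u|\le2R$, we obtain $\int\|[F,P]\|_2\,du\le C\sqrt{R\omega_\tau}$. Since $[L,P]=0$ and $\|F\|\le1$, the Leibniz rule in (2.5) now yields
$$\|[\mathcal N_\tau L,P]\|_2\le4\|L\|\int\|[F,P]\|_2\,du\le C\gamma\sqrt{R\omega_\tau}. \tag{2.8}$$

Average the identity $[G,P]=[G_\tau,P]-\int_\tau^1[\mathcal N_{\tau'}L,P]\,d\tau'$ over $\tau$. By (2.6)–(2.8), this gives the third estimate. Finally, the multipliers of $1-\mathcal D_L$ lie in $[0,C\gamma/(1+\gamma)]$, so
$$\|[G-\mathcal D_LG,P]\|_2\le\frac{C\gamma}{1+\gamma}\|[G,P]\|_2\le C\sqrt{R\gamma\rho}.$$
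With (2.4), (2.6) and (2.8), this proves the second estimate. ∎

The last lemma of this section is combinatorial. Let $T\subset\mathbb R^6$ be the union of the six *legs* $[0,\infty)e_i$, with the $\ell^1$ metric. It is a metric tree. Put $u\boxplus v=2(\frac12u\oplus\frac12v)$. On the line formed by any two legs this is ordinary addition, and $(1-s)u\oplus sv=((1-s)u)\boxplus(sv)$.

Let $\mathcal P$ be the set of the ten partitions of $\{1,\dots,6\}$ into two triples. For $i\ne j$, let $\mathcal P_{ij}$ consist of the partitions in which $i$ and $j$ belong to the same class. For $p\in\mathcal P$, $u,v\in T$ and $x,y\in T^{\mathcal P}$, put
$$b_p(u,v)=\sum_{i\ne j,\ p\in\mathcal P_{ij}}\min\{u_i,v_j\},\qquad b(x,y)=\sum_pb_p(x_p,y_p).$$
Thus $b_p$ measures cancellation between different legs of one class. We give $T^{\mathcal P}$ the $\ell^1$ metric and apply $\boxplus$ componentwise.

**Lemma 2.5.** *There are an absolute constant $K\ge1$ and a positively homogeneous $K$-Lipschitz function $H:T^{\mathcal P}\to\mathbb R$ such that $H(e_i,\dots,e_i)=1$ for every $i$, and*
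$$H(x\boxplus y)\ge H(x)+H(y)-Kb(x,y)\qquad(x,y\in T^{\mathcal P}).$$

*Proof.* Any two of the sets $\mathcal P_{ij}$ intersect: overlapping pairs fit into one triple, and disjoint pairs fit into complementary triples. Extend these sets to a maximal pairwise intersecting family $\mathcal M$ of subsets of $\mathcal P$. By maximality, $\mathcal M$ is closed under supersets and contains exactly one of any two complementary sets. Define
$$M(\xi)=\max_{B\in\mathcal M}\min_{p\in B}\xi_p\qquad(\xi\in\mathbb R^{\mathcal P}).$$
Then $M(\xi)\ge a$ exactly when $\{p:\xi_p\ge a\}\in\mathcal M$. Consequently,
$$M(-\xi)=-M(\xi),\qquad M(\xi_+)=M(\xi)_+,\qquad M(\xi)\le\max_{p\in\mathcal P_{ij}}\xi_p. \tag{2.9}$$
Call two vectors *similarly ordered* if both are nondecreasing along some linear order of $\mathcal P$. On such pairs $M$ and each $\max_{\mathcal P_{ij}}$ are additive, because they select a coordinate determined by the order.

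Writing $x_{p,i}$ for the $i$-th coordinate of $x_p$, put
$$\mu_i(x)=M((x_{p,i})_p),\qquad\mu_{ij}(x)=\max_{p\in\mathcal P_{ij}}x_{p,i},$$
$$H_0=\sum_i\mu_i+2\sum_{i<j}\min\{\mu_{ij}-\mu_i,\ \mu_{ji}-\mu_j\}.$$
Also put $\Delta(x)=\sum_{p,p'}\|x_p-x_{p'}\|_1$. By convexity of the metric of $T$, each term of $\Delta$ is subadditive under $\boxplus$. Hence
$$g(x,y):=b(x,y)+\Delta(x)+\Delta(y)-\Delta(x\boxplus y)\ge0.$$
We claim that $g(x,y)=0$ implies $H_0(x\boxplus y)\ge H_0(x)+H_0(y)$. So assume that $b(x,y)=0$ and that every term of $\Delta$ is additive at $(x,y)$.

*Case 1: for every $p$, the points $x_p,y_p$ lie on a common leg.* Then $x\boxplus y=x+y$. Equality in the $\ell^1$ triangle inequality shows that $(x_{p,i})_p$ and $(y_{p,i})_p$ are similarly ordered for each $i$. All $\mu_i$ and $\mu_{ij}$ are therefore additive, and the claim follows.

*Case 2: for some $p$, the points $u=x_p$ and $v=y_p$ are nonzero and lie on different legs $i$ and $j$.* We first show that all components of $x$ and $y$ lie on these two legs. Let $u'=x_{p'}$ and $v'=y_{p'}$. The distance $\varphi(s)$ between $(1-s)u\oplus sv$ and $(1-s)u'\oplus sv'$ is convex, with equality at the midpoint, so it is affine. If $u'\neq0$ lies on a third leg, then for small $s$
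$$\varphi(s)=(1-s)(\|u\|_1+\|u'\|_1)+s(-\|v\|_1\pm\|v'\|_1),$$
with the plus sign when $v'$ lies on that third leg. At $s=1$, the minus sign gives a negative distance, and the plus sign contradicts $\varphi(1)=\|v\|_1+\|v'\|_1$. The same argument applies to $v'$.

We may thus identify $x$ and $y$ with the vectors $\xi_p=x_{p,i}-x_{p,j}$ and $\zeta_p=y_{p,i}-y_{p,j}$. These are similarly ordered, and $x\boxplus y$ corresponds to $\xi+\zeta$. By (2.9), only the pair $\{i,j\}$ contributes to the second sum in $H_0$, and
$$H_0(x)=\min\{2\mu_{ij}(x)-M(\xi),\ 2\mu_{ji}(x)+M(\xi)\}.$$
The same formula holds for $y$ and $x\boxplus y$. Since $b(x,y)=0$, we have $\xi_p\zeta_p\ge0$ for $p\in\mathcal P_{ij}$. Hence $\mu_{ij}$ and $\mu_{ji}$ are additive, as is $M$. This proves the claim.

We finish with a polyhedral error bound of the kind introduced by Hoffman [16]. The set $T^{\mathcal P}\times T^{\mathcal P}$ is a finite union of polyhedral cones, on each of which both $g$ and $H_0(x)+H_0(y)-H_0(x\boxplus y)$ are linear. Applying the claim to their finitely many generators, we find $K_0>0$ such that the second function is at most $K_0g$ everywhere. Then $H=H_0-K_0\Delta$ has the required properties for a sufficiently large $K$. ∎

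## 3. Main Results

We begin with the upper bounds. Estimate (3.1) is of the type proved in [9], and we include its short proof for completeness. The new assertion is (3.2).

**Theorem 3.1** (Inductive Means: Uniform Upper Bound)**.** *There is an absolute constant $C$ with the following property. Let $A_1,\dots,A_N\in\mathbb P_m$ and $R\ge1$ satisfy $d_\infty(A_i,\Lambda)\le R$ for all $i$. Then for every integer $q\ge1$, the sequence (1.1) satisfies*
$$d_2(X_{qN},\Lambda)\le R\sqrt{3/q}, \tag{3.1}$$
$$d_\infty(X_{qN},\Lambda)\le C(m-1)R/q. \tag{3.2}$$

*Proof.* After a congruence we may assume that $\Lambda=I$, so $\sum_i\log A_i=0$. Since $\log\det$ is affine along geodesics, $\det X_{qN}=1$. In particular, we may assume $m\ge2$.

*Step 1: one cycle as a differential equation.* Let $T_q$ be the map that performs steps $qN+1,\dots,(q+1)N$ of (1.1). Given a starting point $Y(qN)$ with $\|\log Y(qN)\|\le R$, interpolate this cycle by
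$$Y(\nu)=Y(n-1)\,\#_{1-(n-1)/\nu}\,A_n,\qquad Z(\nu)=\log A_n\qquad(n-1<\nu\le n).$$
Put $L=\log Y$, and define $G,E$ as in Lemma 2.4. Convexity of Thompson balls gives $\|L\|\le R$. We have $\nu Y'=Y^{1/2}GY^{1/2}$, so (2.2) and (2.3) give
$$\nu L'=\mathcal D_LG,\qquad(\nu L)'=Z-E,\qquad\|L(\nu)-L(qN)\|\le2R/q. \tag{3.3}$$
All integrals in $\nu$ below are over the cycle. Note that $\int Z\,d\nu=0$.

Since $\operatorname{tr}LE\ge0$ and $\|(\nu L)'\|\le3R$, the increase of $\|\nu L\|_2^2$ over a cycle is at most
$$2\int\operatorname{tr}\big[(\nu L(\nu)-qNL(qN))Z\big]\,d\nu\le3mN^2R^2.$$
As $\|\log X_N\|\le R$, summing over the cycles proves (3.1).

*Step 2: contraction at a spectral gap.* We claim that there is an absolute integer $C_0\ge8$ such that, for $q\ge C_0$ and $s=C_0R/q$,
$$\lambda_l(\log X)-\lambda_{l+1}(\log X)\ge s\quad\Longrightarrow\quad\Phi_l(T_qX)\le\tfrac q{q+1}\Phi_l(X). \tag{3.4}$$
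Let $P_0$ be the spectral projection for the $l$ largest eigenvalues of $X$, and put $Y_0=e^{sP_0}$. The gap condition gives $\Phi_l(Y_0,X)=\Phi_l(X)-sl$. By Lemma 2.2,
$$\Phi_l(T_qX)\le\Phi_l(T_qY_0)+\tfrac q{q+1}(\Phi_l(X)-sl).$$
It therefore suffices to prove that $\Phi_l(T_qY_0)\le\frac q{q+1}sl$.

Run the cycle from $Y_0$, which is allowed because $s\le R$. Put $\gamma=s/2$. By (3.3), $\|L(\nu)-sP_0\|\le s/4$, so all hypotheses of Lemma 2.4 hold throughout the cycle. Let $P(\nu)$ and $\rho(\nu)$ be as in that lemma. Let $Q$ be the final value of $P$, and put $J=\int\rho\,d\nu$. Integrating (3.3) and taking the trace against $Q$ gives
$$(q+1)N\,\Phi_l(T_qY_0)\le qNsl-J+\int|\operatorname{tr}(Q-P)E|\,d\nu. \tag{3.5}$$

In an eigenbasis of $L$, we have $|P'_{ab}|=|L'_{ab}|/|\lambda_a-\lambda_b|$ for indices on opposite sides of the gap, and $P'_{ab}=0$ otherwise. Hence (3.3) and Lemma 2.4 give
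$$\|P'\|_2\le\frac{\|[G,P]\|_2}{2qN\sinh(\gamma/2)}\le\frac C{qN\gamma}\sqrt{R\rho/\gamma},$$
where we used $(1+\gamma)/\sinh(\gamma/2)\le C/\gamma$. Since $\int\sqrt\rho\,d\nu\le\sqrt{NJ}$, it follows that
$$\|Q-P(\nu)\|_2\le D:=\frac C{q\gamma}\sqrt{\frac{RJ}{N\gamma}}.$$
By Lemmas 2.3 and 2.4, the integral in (3.5) is at most
$$CD\sqrt{R\gamma NJ}+CD^2R\gamma N\le C\left(\frac R{q\gamma}+\frac{R^2}{q^2\gamma^2}\right)J.$$
Here $R/(q\gamma)=2/C_0$, and $C$ does not depend on $C_0$. For large $C_0$ the integral is therefore at most $J$, which proves (3.4).

*Step 3: a maximum principle.* Put $w_l=l(m-l)/2$ and
$$\theta_q=\max_{1\le l<m}\Phi_l(X_{qN})/w_l.$$
Since $\det X_{qN}=1$, we have $\Phi_l(X_{qN})\le R\min\{l,m-l\}$, and so $\theta_q\le2R$.

Let $q\ge C_0$, and let $l$ attain the maximum defining $\theta_{q+1}$. The inequality $\Phi_j(X_{(q+1)N})\le\theta_{q+1}w_j$ holds for $0\le j\le m$, with equality at $j=l$. Since $2w_l-w_{l-1}-w_{l+1}=1$, the $l$-th spectral gap of $\log X_{(q+1)N}$ is at least $\theta_{q+1}$. By (3.3), that of $\log X_{qN}$ is at least $\theta_{q+1}-4R/q$. Thus either $\theta_{q+1}\le(C_0+4)R/q$, or (3.4) applies. In both cases,
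$$(q+1)\theta_{q+1}\le\max\{q\theta_q,\ 2(C_0+4)R\}.$$
By induction, $q\theta_q\le2(C_0+4)R$ for all $q$. Finally,
$$\|\log X_{qN}\|=\max\{\Phi_1(X_{qN}),\Phi_{m-1}(X_{qN})\}\le\theta_q(m-1)/2,$$
which proves (3.2). ∎

The lower bound requires a model space. Fix an integer $n\ge3$ and put $\alpha=\pi/(2n)$. For $p\in\mathcal P$, give the indices in one class of $p$ the sign $\varepsilon_i=1$, and the others the sign $\varepsilon_i=-1$. Take six copies $Q_1,\dots,Q_6$ of the quadrant $\{(h,r):h,r\ge0\}$. Glue all of them along the ray $r=0$, and glue those with equal signs along the sector $r\le h\tan\alpha$.

The resulting space $\mathcal C_p$ is the Euclidean cone over a tree with a central edge of length $2\alpha$ and three edges of length $\pi/2-\alpha$ at each end. It is CAT(0), since the cone over a CAT(1) space is CAT(0) [17, Theorem II.3.14]. Introduce the rotated coordinates
$$\eta=h\cos\alpha+r\sin\alpha,\qquad\tau=r\cos\alpha-h\sin\alpha.$$
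Any two points can be written as $x\in Q_i$ and $y\in Q_j$ in one of the following positions.

**(a)** Either $i=j$ or $\varepsilon_i\ne\varepsilon_j$. Then $Q_i\cup Q_j$ is convex and flat, with Cartesian coordinates $(h,\varepsilon r)$.

**(b)** We have $i\ne j$, $\varepsilon_i=\varepsilon_j$ and $\tau(x),\tau(y)>0$. Then the two sectors $\tau\ge0$ form a convex flat set, with Cartesian coordinates $(\eta,\tau)$ on $Q_i$ and $(\eta,-\tau)$ on $Q_j$.

Define $\Pi:\mathcal C_p\to T$ by $\Pi x=\tau(x)_+e_i$ for $x\in Q_i$.

Let $\mathcal C=\prod_p\mathcal C_p$, with metric $d^2=\frac1{10}\sum_pd_p^2$ and apex $o$. Given $r_1,\dots,r_6\in[\frac12,1]$, let $z_i\in\mathcal C$ have the component $(0,r_i)\in Q_i$ in every factor.

**Lemma 3.2.** *For the data $z_1,\dots,z_6$ and every $k\ge1$,*
$$d(o,\mathcal K_k)\ge c\min\{1/n,\ n/k\}.$$

*Proof.* Put $\delta=\sin\alpha\le\frac12$. For $z=(1-s)x\oplus sy$ and a function $F$, write $\bar F=(1-s)F(x)+sF(y)$. In each factor we have
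$$h(z)=\bar h+2\delta\,b_p((1-s)\Pi x,s\Pi y),\qquad\big\|\Pi z-((1-s)\Pi x\oplus s\Pi y)\big\|_1\le2\delta\bar h. \tag{3.6}$$
Indeed, in position (a), $h$ is affine and the term $b_p$ vanishes. On $Q_i\cup Q_j$, the map sending $(h,r)$ to the point at distance $r\cos\alpha$ on the corresponding leg is affine and lies within $\delta h$ of $\Pi$. This gives the second assertion. In position (b), $\Pi$ and $\eta$ are affine, and $h=\eta\cos\alpha-\delta\tau$. The first assertion then follows from $\tau(z)=\bar\tau-2\min\{(1-s)\tau(x),s\tau(y)\}$.

On $\mathcal C$, let $h$ denote the sum of the ten heights, and apply $\Pi$ componentwise. With $H$ and $K$ from Lemma 2.5, put
$$\Gamma=h+\beta\,H\circ\Pi,\qquad\beta=\min\left\{\frac{2\delta}K,\ \frac1{110K^2k\delta}\right\}.$$
Since $K\beta\le2\delta$, the gain in height in (3.6) covers the cancellation term in Lemma 2.5. Thus
$$\Gamma(z)\ge\bar\Gamma-2K\beta\delta\,\bar h.$$
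On the convex hull of the data, each component lies within distance $1$ of its apex. There $|H\circ\Pi|\le10K$, so $\bar h\le\bar\Gamma+10K\beta$, and
$$\Gamma(z)\ge(1-2K\beta\delta)\bar\Gamma-20K^2\beta^2\delta.$$

Let $\Gamma_j=\inf_{\mathcal K_j}\Gamma$. Since $\Gamma(z_i)=\beta r_i\cos\alpha$, we have $\Gamma_0\ge2\beta/5$ and $\Gamma_j\le\beta$. As $2K\beta\delta\le1$, the last display gives $\Gamma_{j+1}\ge\Gamma_j-22K^2\beta^2\delta$. Hence $\Gamma_k\ge\beta/5$. On the other hand, $\Gamma(x)\le10(1+K\beta)d(x,o)\le20\,d(x,o)$. So $d(o,\mathcal K_k)\ge\beta/100$. ∎

Next, we realize the model at large scale by matrices.

**Lemma 3.3.** *There are maps $\Psi_t:\mathcal C_p\to\mathbb P_n$, $t\ge1$, such that*
$$d_2(\Psi_tx,\Psi_ty)=t\,d_p(x,y)+O(1),\qquad d_\infty(\Psi_tx,I)\le\sqrt2\,t\,d_p(x,o)+O(1),$$
*where the implied constants depend only on $n$.*

*Proof.* For $x=(h,r)\in Q_i$ and $1\le a\le n$, put
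$$v_a(x)=\sqrt2\,\big[h\cos((2a-1)\alpha)+(-1)^a\varepsilon_i\,r\sin((2a-1)\alpha)\big].$$
Summing geometric series shows that $(h,\varepsilon_ir)\mapsto v/\sqrt n$ is a linear isometry for $n\ge3$. Its image is a Coxeter plane of the symmetric group. We have
$$v_a-v_{a+1}=2\sqrt2\sin(2a\alpha)\,\big[h\sin\alpha+(-1)^a\varepsilon_i\,r\cos\alpha\big]. \tag{3.7}$$
Call $a<n$ *active for $i$* if $(-1)^a=-\varepsilon_i$. For active $a$,
$$(v_a,v_{a+1})=\sqrt2\,\big(\eta\cos2a\alpha-\tau\sin2a\alpha,\ \ \eta\cos2a\alpha+\tau\sin2a\alpha\big).$$
Any coordinate outside these disjoint pairs equals $\pm\sqrt2\,\eta$. So interchanging the entries of all active pairs realizes the reflection $\tau\mapsto-\tau$.

Let $U_i$ be the identity matrix with the number $i$ added in position $(a,a+1)$ for every active $a$. Put $D_x=\operatorname{diag}(e^{tv_a(x)})$ and $\Psi_tx=U_iD_xU_i^\top$, choosing any $i$ with $x\in Q_i$. If there is more than one choice, then $v(x)$ is nonincreasing by (3.7). In that case the matrices $D_x^{-1/2}U_i^{\pm1}D_x^{1/2}$ are bounded, so the choice changes $\Psi_tx$ by a bounded distance. The Thompson estimate follows from $|v_a(x)|\le\sqrt2\,d_p(x,o)$.

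For $x\in Q_i$ and $y\in Q_j$, we have $d_2(\Psi_tx,\Psi_ty)^2=\frac1n\sum_a(2\log s_a)^2$, where the $s_a$ are the singular values of
$$W=D_x^{-1/2}U_i^{-1}U_jD_y^{1/2}.$$
If $i=j$, the distance is exactly $t\,d_p(x,y)$.

Suppose that $\varepsilon_i\ne\varepsilon_j$. The matrix $W$ is triangular, with eigenvalues $e^{t(v_a(y)-v_a(x))/2}$. By Weyl's majorant theorem [15, Theorem II.3.6], their logarithms are majorized by the numbers $\log s_a$. So the distance is at least $t\,d_p(x,y)$. The triangle inequality through a point of $[x,y]$ with $r=0$ gives the upper bound $t\,d_p(x,y)+O(1)$.

In position (b), $W$ is block diagonal, with a $2\times2$ block for each active pair. Since $v_a\le v_{a+1}$ at both $x$ and $y$, the entry of largest modulus in this block is $(j-i)e^{t(v_{a+1}(y)-v_a(x))/2}$. Using the determinant, we see that the two values of $2\log s$ are
$$t(v_{a+1}(y)-v_a(x))+O(1)\quad\text{and}\quad t(v_a(y)-v_{a+1}(x))+O(1).$$
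Thus, up to $O(1)$, the distance is $t$ times the planar distance between $(\eta(x),\tau(x))$ and $(\eta(y),-\tau(y))$. The latter is $d_p(x,y)$. ∎

**Theorem 3.4** (Geodesic Constructions: Lower Bound)**.** *There is an absolute constant $c>0$ such that, for all $N\ge6$, $m\ge30$ and $k\ge1$,*
$$e_N(m,k)\ge c\min\{k^{-1/2},\ m/k\}.$$

*Proof.* First let $m=10n$ with $n\ge3$. Write $N=N_1+\dots+N_6$ with each $N_i\in\{\lfloor N/6\rfloor,\lceil N/6\rceil\}$, and put $r_i=\lfloor N/6\rfloor/N_i\in[\frac12,1]$. Let $\Psi_t:\mathcal C\to\mathbb P_{10n}$ be the block diagonal sum of the ten maps of Lemma 3.3. As data, take $N_i$ copies of $B_i=\Psi_tz_i$. We let $t\to\infty$ with $n,k,N$ fixed.

Consider the block belonging to a partition $p$. Match each index $i$ of one class with an index $j$ of the other. In this block,
$$d_2(B_i,B_j)=t(r_i+r_j)+O(1),\qquad d_2(B_i,I)=tr_i+O(1).$$
Since $N_ir_i=N_jr_j$, the triangle inequality and Cauchy–Schwarz give, for every $V$,
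$$N_id_2(V,B_i)^2+N_jd_2(V,B_j)^2\ge t^2(N_ir_i^2+N_jr_j^2)-O(t).$$
So $I$ minimizes the objective of this block up to $O(t)$. By (2.1), $d_2(\Lambda,I)=O(\sqrt t)$. In particular, $R=2t$ is admissible for large $t$.

Let $x,y$ lie in the convex hull of the $z_i$, and let $z=(1-s)x\oplus sy$. The CAT(0) inequality and Lemma 3.3 give
$$\begin{aligned}d_2(\Psi_tx\,\#_s\Psi_ty,\Psi_tz)^2&\le(1-s)d_2(\Psi_tx,\Psi_tz)^2+s\,d_2(\Psi_ty,\Psi_tz)^2\\&\quad-s(1-s)d_2(\Psi_tx,\Psi_ty)^2=O(t),\end{aligned}$$
uniformly in $x,y,s$. By convexity of the metric and induction, every matrix in $\mathcal K_k(B_1,\dots,B_6)$ is within $O(\sqrt t)$ of $\Psi_tx$ for some $x\in\mathcal K_k(z_1,\dots,z_6)$. Its distance from $\Lambda$ is then $t\,d(x,o)+O(\sqrt t)$. Lemma 3.2 now yields
$$e_N(10n,k)\ge c\min\{1/n,\ n/k\}.$$

For general $m\ge30$, choose $n=\max\{3,\min\{\lfloor m/10\rfloor,\lceil\sqrt k\rceil\}\}$. Place $\lfloor m/(10n)\rfloor$ copies of the example on the diagonal, and complete them with an identity block. This preserves $d_\infty$ and multiplies $d_2$ by at least $1/\sqrt2$. Since $\min\{m/20,\sqrt k\}\le n\le3\sqrt k$, the theorem follows. ∎

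## 4. Applications

### 4.1. Kernels, Step-Sizes and Orders

We now return to the question of the introduction.

**Corollary 4.1** (Optimal Rate)**.** *Fix $N\ge6$. There are constants $c,C_N>0$ such that, for all $m\ge30$ and $k\ge1$,*
$$c\min\{k^{-1/2},m/k\}\le e_N(m,k)\le C_N\min\{k^{-1/2},m/k\}.$$
*The inductive means achieve the upper bound. The lower bound applies to the $k$-th term of every sequence that starts at a data point and satisfies*
$$x^j\in\operatorname*{arg\,min}_y\big[\lambda_jd_2(y,A_{i_j})^2+\phi_j(d_2(y,x^{j-1}))\big].$$
*Here the step-sizes $\lambda_j>0$, the indices $i_j$ and the strictly increasing kernels $\phi_j$ may depend on the data in any way.*

*Proof.* For $k\ge N$, apply Theorem 3.1 with $q=\lfloor k/N\rfloor$, noting that $X_{qN}\in\mathcal K_k$ and $d_2\le d_\infty$. For $k<N$, use $d_2(X_1,\Lambda)\le R$. The lower bound is Theorem 3.4.

If $y\notin[x^{j-1},A_{i_j}]$, then some point of this segment is at least as close to both endpoints as $y$, and strictly closer to one. So $x^j$ lies on the segment, and $x^k\in\mathcal K_k$. ∎

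In this range of $N$ and $m$, a small relative accuracy $\epsilon$ therefore takes on the order of $\min\{\epsilon^{-2},m/\epsilon\}$ rounds in the worst case. The lower bound also covers every expression of depth $k$ in two-variable weighted geometric means. It does not apply to methods that use other matrix operations, and its examples depend on $k$. We do not know whether it holds for $N=3,4,5$.

### 4.2. The Lobachevskii Plane

The experiments in [5] take place in $\mathbb H^2$. There, Theorem 3.1 improves the general CAT(0) rate $q^{-1/2}$ to $q^{-1}$, with the same linear dependence on the radius of the data.

**Corollary 4.2** (Karcher Means in $\mathbb H^2$)**.** *Suppose that $N$ points of $\mathbb H^2$ lie within distance $R\ge1$ of their Karcher mean $\Lambda$. Then their inductive means satisfy $d(X_{qN},\Lambda)\le CR/q$ for all $q\ge1$, where $C$ is an absolute constant.*

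*Proof.* The plane $\mathbb H^2$ is isometric to the convex set $\{X\in\mathbb P_2:\det X=1\}$, on which $\cosh d(X,Y)=\frac12\operatorname{tr}X^{-1}Y$ and $d=d_2=d_\infty$. This set is closed under Karcher means, so (3.2) applies with $m=2$. ∎
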